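# When Does a Perceptron Exist? A Dichotomy for General Prediction Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Predtron algorithm extends the perceptron to arbitrary loss matrices, but its margin condition requires all zero-loss predictions to tie exactly. We assume only that some linear scorer predicts correctly with margin $\gamma$, and we classify all finite prediction problems under this assumption. Each problem is either *tame* or *wild*. On a tame problem, a perceptron with a constant degree polynomial kernel has cumulative loss $\mathrm{poly}(1/\gamma)$. On a wild problem with $d$ scores, every convex surrogate method, whatever its features and decoding rule, needs dimension and norm $\exp(\Omega(\log^{1+1/(2d-2)}(1/\gamma)))$. The exponent is optimal for every $d\ge2$. Loss $\exp(O(\log^2(1/\gamma)))$ is always achievable, and a finite procedure decides which case holds. In ranking, NDCG is tame, whereas truncated NDCG and top-$K$ classification are as wild as possible.

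## 1 Introduction

The perceptron convergence theorem [2] turns the existence of a good linear classifier into a bound on the mistakes of a simple convex method. Jain, Natarajan and Tewari [1] extended it to general prediction problems, in which labels and predictions come from different finite sets, the loss is an arbitrary matrix, and a score vector is decoded by maximum similarity.

In such problems a label often has many correct predictions, and the margin condition of [1] requires all of them to tie. In ranking, equally relevant documents must receive identical scores. A scorer that ranks every list perfectly, with room to spare, will usually violate this condition. The natural hypothesis is only that the best correct prediction beats the best incorrect one. The scores that satisfy it need not form a convex set. For which problems can a different representation, kernel or surrogate restore the perceptron theorem?

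We answer this question for all finite problems. First, we give an algebraic condition under which a kernel perceptron has a polynomial loss bound, and we prove that no convex method of polynomial size exists when it fails (Theorem 1). Second, we find the exact size of the gap. For each number of scores, we determine the smallest and the largest superpolynomial complexity that occurs (Theorem 2). Third, we show that the condition is decidable, because three geometric rules generate all obstructions (Theorem 3). Finally, we classify standard ranking losses (Section 5).

The problem is fixed throughout, while the margin and the input dimension vary. Constants may depend heavily on the problem. The lower bounds are unconditional, but they concern convex methods. Extending them to all efficient learners would prove hardness for intersections of two margin halfspaces, which to our knowledge is open [20, 21].

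**Related Work.** The intersection of two halfspaces is the classical obstacle to polynomial perceptrons [3]. For two majorities on $p$ bits, Sherstov [4] proved that degree $\Omega(\log p)$ is needed, and Bun, Mande and Thaler [5] proved that any linear representation needs dimension $p^{\Omega(\log p)}$. The matching upper bounds come from Newman's rational approximation [6, 7], which has also been used for margin learning [8, 9]. These results treat particular combining functions. Our general upper bound uses the same approximation. Our passage from polynomials to arbitrary features uses pattern matrices [12] and Forster's theorem [13], a combination that also underlies [14, 5].

The closest work on the geometric side is that of Acquistapace, Andradas and Broglia [10]. Building on Bröcker's separation theory, they decide whether *two* semialgebraic sets can be separated by a polynomial. Our even and odd pinches are polyhedral versions of their shadows and counter-shadows. We need obstructions involving any number of sets, together with sharp quantitative bounds. For the former we use Prestel's semiorderings [11].

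Calibration dimension [15] asks how many scores a convex surrogate needs when the scoring function is unrestricted. We count parameters when the target is linear. Related questions have been studied for realizable consistency [16], precision at the top [17], top-$K$ separability [18] and agnostic halfspace learning [22]. Minimal families of incompatible labels appear, through the Helly number, in online learning with set-valued feedback [19].

## 2 Framework and Main Result

The constants $c,C>0$ and those in asymptotic notation depend only on the prediction problem, and may change between occurrences. For a polynomial $q$, we write $\|q\|$ for the sum of the absolute values of its coefficients.

### 2.1 Labels, Predictions, and Margins

A *problem* consists of a loss $\mathbf L:[k]\times[\ell]\to\mathbb R_+$ and a representation $\mathrm{rep}:[k]\to\mathbb R^d$, where $d\ge2$. For each label $y$, the set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ is non-empty. The smallest positive loss is $c_{\mathbf L}$ and the largest is $C_{\mathbf L}$. The vectors $\mathrm{rep}(\sigma)$ lie in the unit ball and are distinct vertices of their convex hull. This includes the unit vectors of [1]. For a score $t\in\mathbb R^d$, define

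$$\mathrm{gap}_y(t)=\max_{\sigma\in\Sigma_y}\langle \mathrm{rep}(\sigma),t\rangle-\max_{\sigma\notin\Sigma_y}\langle \mathrm{rep}(\sigma),t\rangle,\qquad K_y=\{t:\mathrm{gap}_y(t)>0\}.$$

The gap is $+\infty$ if $\Sigma_y=[k]$ and is 2-Lipschitz otherwise. The set $K_y$ is a non-empty open cone. It consists of the scores whose maximum similarity decoding is correct however ties are broken.

Examples $(x_\tau,y_\tau)$, with $x_\tau$ in the unit ball of $\mathbb R^p$, are *$\gamma$-separable* if some $W\in\mathbb R^{d\times p}$ with $\|W\|_F\le1$ has $\mathrm{gap}_{y_\tau}(Wx_\tau)\ge\gamma$ for all $\tau$. We assume $p\ge2$ and $0<\gamma\le1/2$.

### 2.2 Convex Methods

A *convexification* for $(p,\gamma)$ consists of a Hilbert space of parameters $\theta$, a possibly randomized prediction rule $h(\theta,x)\in[k]$, and a surrogate $\phi(\theta;x,y)$, such that:

1. $\phi$ is convex in $\theta$ and $\phi(\theta;x,y)\ge\mathbb E\,\mathbf L(h(\theta,x),y)$.
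2. $\inf_\theta\sum_\tau\phi(\theta;x_\tau,y_\tau)=0$ on every finite $\gamma$-separable dataset.

Let $\mathrm{Dim}(p,\gamma)$ be the least dimension of a convexification. To cover infinite dimensional kernels, let $\mathrm{Rad}(p,\gamma)$ be the infimum of the $\rho$ for which some convexification is 1-Lipschitz in $\theta$ and satisfies condition 2 within $\|\theta\|\le\rho$.

These two conditions are what the proofs in [1] use, and the resulting gradient descent bound scales as $\rho^2$. Both $h$ and $\phi$ may depend on $x$ arbitrarily, and neither has to use $\mathrm{rep}$. A lower bound on $\mathrm{Dim}$ therefore applies to every choice of features, representation, norm and link function.

### 2.3 Algorithm

A *conflict* is an inclusion-minimal set $Y$ of labels with $\bigcap_{y\in Y}\Sigma_y=\emptyset$. A *splitting* of $Y$ is a family of polynomials $(q_y)_{y\in Y}$ on $\mathbb R^d$, not all zero, such that

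$$\sum_{y\in Y}q_y=0\qquad\text{and}\qquad q_y\ge0\ \text{ on }K_y .$$

The problem is *tame* if every conflict has a splitting, and *wild* otherwise.

Algorithm 1 learns to rule out one label in each conflict. It uses the features $\Phi(x)=(1,x,\dots,x^{\otimes n})$, so it can be run with the kernel $\sum_{j\le n}\langle x,x'\rangle^j$.

**Algorithm 1** Conflict Perceptron of degree $n$

1. Set $\theta_{Y,y}\leftarrow0$ for every conflict $Y$ and every $y\in Y$.
2. On input $x_\tau$, call $y$ *plausible* if $\langle\theta_{Y,y},\Phi(x_\tau)\rangle>0$ for all conflicts $Y\ni y$.
3. Predict any $\sigma_\tau$ that has zero loss on all plausible labels, and receive $y_\tau$.
4. If $\mathbf L(\sigma_\tau,y_\tau)>0$, choose $Y\ni y_\tau$ with $\langle\theta_{Y,y_\tau},\Phi(x_\tau)\rangle\le0$. For each $y\in Y$, add $(\mathbf 1[y=y_\tau]-1/|Y|)\,\Phi(x_\tau)$ to $\theta_{Y,y}$.
5. Return to step 2.

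Since $\sum_{y\in Y}\theta_{Y,y}=0$, the plausible labels contain no conflict. Hence step 3 is always possible.

**Theorem 1.** *The following statements hold for every problem. Losses are cumulative, over $\gamma$-separable sequences of any length.*

*(a) If the problem is tame, Algorithm 1 with a suitable constant degree has loss $(1/\gamma)^{O(1)}$. Moreover, $\mathrm{Rad}(p,\gamma)\le(1/\gamma)^{O(1)}$ and $\mathrm{Dim}(p,\gamma)\le p^{O(1)}$.*

*(b) If the problem is wild and $\Lambda=\min(p,1/\gamma)$ is large enough, then*

$$\mathrm{Dim}(p,\gamma),\ \mathrm{Rad}(p,\gamma)\ \ge\ \exp\!\Big(c\,(\log\Lambda)^{1+\frac1{2d-2}}\Big).$$

*(c) In both cases, Algorithm 1 with a suitable degree $O(\log(1/\gamma))$ has loss $\exp(O(\log^2(1/\gamma)))$. The same bound holds for $\mathrm{Rad}(p,\gamma)$, and $\mathrm{Dim}(p,\gamma)\le p^{O(\log(1/\gamma))}$.*

Thus, whenever any convex method has polynomial size, a constant degree perceptron already works. Neither (b) nor (c) can be improved.

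**Theorem 2.** *For every $d\ge2$ there is a wild problem for which $\log\mathrm{Dim}(p,1/p)$ and $\log\mathrm{Rad}(p,1/p)$ are $\Theta((\log p)^{1+1/(2d-2)})$. There is another for which both are $\Theta(\log^2p)$.*

## 3 Relationship to Existing Results

**Convex Regions.** Suppose every $K_y$ is convex. This holds whenever each label has a single correct prediction, as in the binary, multiclass, ordinal and multilabel Hamming problems of [1]. For a conflict $Y$, the open convex cone $\prod_{y\in Y}K_y$ misses the diagonal. A separating hyperplane gives a splitting by linear forms.

None of these forms is zero. Otherwise, by minimality of $Y$, the cones of the non-zero forms would share a point, and the sum would be positive there. Hence $q_y\ge c\gamma$ wherever $\mathrm{gap}_y\ge\gamma$. Lemma 7 then gives the classical loss bound $O(1/\gamma^2)$ with degree one, and no ties are needed.

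**Ranking up to Reversal.** Convexity is not necessary. Suppose a label is an ordering, and both it and its reversal are correct. A conflict is a pair of orderings that disagree on the middle item of some triple. If the first places $j$ between $i$ and $i'$, then $\pm(t_i-t_j)(t_j-t_{i'})$ is a splitting. This problem is tame.

**Intersection of Two Halfspaces.** Take $\mathrm{rep}(\sigma)=\sigma/\sqrt d$ for $\sigma\in\{\pm1\}^d$. Let $\Sigma_1=\{\sigma:\sigma_1=\sigma_2=1\}$ and let $\Sigma_2$ be its complement. This is the second problem in Theorem 2. Its lower bound is essentially the theorem of [5], and it also follows from Lemma 4 below.

## 4 Recognizing Wild Problems

The definition of a splitting places no bound on the degree. We now give an equivalent finite condition.

A *system* on $\mathbb R^r$, $r\ge2$, has a finite spanning set $\mathcal F$ of non-zero linear forms. Its *chambers* are the components of $\{z:f(z)\ne0\ \forall f\in\mathcal F\}$. The system also has a finite list of pairs $(A_y,B_y)$, where each set is a union of chambers and is invariant under $z\mapsto-z$. Index $y$ demands a positive sign on $A_y$ and a negative sign on $B_y$. The two sets may overlap.

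The *system of a conflict* $Y$ has $r=d+1$ and $z=(z_0,t)$. Its forms are the coordinates and all $\langle\mathrm{rep}(\sigma)-\mathrm{rep}(\sigma'),t\rangle$ with $\sigma\neq\sigma'$. For $y\in Y$, the set $A_y$ is the union of the chambers on which $t/z_0\in K_y$, and $B_y=\emptyset$.

To *pinch* a system, choose a basis from $\mathcal F$ and divide it into two non-empty groups of coordinates, so that $z=(a,b)$. Write each form as $f=f'(a)+f''(b)$. Its *leading part* is $f''$ if $f''\ne0$, and $f'$ otherwise. The leading parts define chambers on the hyperplane $H=\{a_1=b_1\}$. For $(a,b)$ in such a chamber, the point $(ua,b)$ lies in one original chamber $c_+$ for all small $u>0$, and in one original chamber $c_-$ for all small $u<0$. Define two systems on $H$:

$$\begin{aligned}
\text{even:}\quad&A_y^0=\{c_+\subseteq A_y\text{ or }c_-\subseteq A_y\},&&B_y^0=\{c_+\subseteq B_y\text{ or }c_-\subseteq B_y\};\\
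\text{odd:}\quad&A_y^1=\{c_+\subseteq A_y\text{ or }c_-\subseteq B_y\},&&B_y^1=\{c_+\subseteq B_y\text{ or }c_-\subseteq A_y\}.
\end{aligned}$$

The *blocked* systems form the smallest class that contains each system satisfying one of the following rules.

* **(R1)** Some chamber lies in every $A_y$, or some chamber lies in every $B_y$. This holds vacuously for an empty list.
* **(R2)** For some $y$, the system with the two pairs $(A_y,\emptyset),(B_y,\emptyset)$ is blocked, and so is the original system with $y$ deleted.
* **(R3)** We have $r\ge3$, and both systems produced by some pinch are blocked.

We also need a quantitative notion. A conflict is *$\kappa$-rigid* if there is a $C$ such that the following holds for all even $n\ge2$ and all $\varepsilon\ge0$, with $\delta=\exp(-Cn^\kappa)$. If polynomials $(Q_y)_{y\in Y}$ of degree at most $n$ sum to zero, and $Q_y(v)\ge-\varepsilon$ for all $v\in[-1,1]^d$ with $\mathrm{gap}_y(v)\ge\delta$, then $\max_y\|Q_y\|\le\delta^{-n}\varepsilon$.

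**Theorem 3.** *For a conflict, the following are equivalent: (i) it has no splitting; (ii) its system is blocked; (iii) it is $(2d-2)$-rigid. Consequently, tameness is decidable for problems with rational data.*

Many problems have a simpler obstruction. Fix $v,a,b\in\mathbb R^d$. Say that $y$ *accepts* a pair of signs if $v+ua+uu'b\in K_y$ for all small enough $u,u'$ having those signs. A conflict has a *corner* if, for some $v,a,b$, each of its labels accepts at least one of the four pairs, and all but at most one accept at least three.

**Lemma 4.** *A conflict with a corner is 1-rigid. A problem with such a conflict is wild, and both $\mathrm{Dim}(p,1/p)$ and $\mathrm{Rad}(p,1/p)$ are $p^{\Theta(\log p)}$.*

## 5 Multilabel and Subset Ranking

Let the predictions be the permutations of $m$ items, with any of the representations in [1, Section 4]. Decoding then sorts the scores. Each ranking measure is turned into a loss by subtracting it from its best attainable value.

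**Corollary 5.** *NDCG is tame, and Algorithm 1 with degree one has loss $O(1/\gamma^2)$. The following problems are wild, with $\mathrm{Dim}(p,1/p)$ and $\mathrm{Rad}(p,1/p)$ equal to $p^{\Theta(\log p)}$:*

*(a) NDCG@$K$ and precision@$K$ for $1\le K\le m-2$, and reciprocal rank for $m\ge3$;*

*(b) top-$K$ classification for $2\le K\le m-1$.*

Truncating NDCG thus changes its complexity even for three items. The lower bounds also hold in subset ranking, where $t=Xw$ with a shared weight vector. Indeed, $Wx=(I_m\otimes x^\top)w$ when $w$ lists the rows of $W$.

## A Proof of Theorem 1

We prove the upper bounds first, and then show that rigidity implies the lower bounds.

**Lemma 6.** *Let $q$ have degree at most $n$, $n\ge1$, in a fixed number $r$ of variables. For $\|z\|_\infty\le2$ and $0<h\le1$, we have $\|q\|\le(C/h)^n\operatorname{avg}_{z+[-h,h]^r}|q|$.*

*Proof.* Expand $q(z+h\,\cdot)$ in products of Legendre polynomials. There are at most $(n+1)^r$ terms, and each coefficient is at most $(2n+1)^r\operatorname{avg}|q|$ in absolute value. By the three-term recurrence, each product has norm at most $3^n$. Undoing the affine substitution multiplies the norm by at most $(3/h)^n$. □

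An *$(n,G)$-certificate* for a conflict is a family of polynomials $q_y$ of degree at most $n$ and norm at most $G$ that sum to zero, with $q_y(t)\ge1$ whenever $\|t\|_2\le1$ and $\mathrm{gap}_y(t)\ge\gamma$.

**Lemma 7.** *If every conflict has an $(n,G)$-certificate, then Algorithm 1 with degree $n\geq1$ has loss $O(nG^2)$. Moreover, $\mathrm{Rad}=O(\sqrt n\,G)$ and $\mathrm{Dim}=O(p^{n+1})$.*

*Proof.* Let $W$ separate the data. Replace each monomial of $q_y$ by the corresponding tensor product of rows of $W$. This gives vectors $\theta^\star_{Y,y}$ of norm at most $G$ that sum to zero and satisfy $\langle\theta^\star_{Y,y},\Phi(x)\rangle=q_y(Wx)$.

An update on $Y$ increases $\sum_y\langle\theta_{Y,y},\theta^\star_{Y,y}\rangle$ by at least 1. It increases $\sum_y\|\theta_{Y,y}\|^2$ by at most $\|\Phi(x)\|^2\le n+1$. By Cauchy–Schwarz, there are at most $(n+1)|Y|G^2$ updates on $Y$. Every round with positive loss causes an update.

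For the last claim, restrict $\theta$ to the subspace where each conflict sums to zero, and predict as in steps 2 and 3. Use $\phi=C_{\mathbf L}\max_{Y\ni y}(1-\langle\theta_{Y,y},\Phi(x)\rangle)_+$, where an empty maximum is zero. This surrogate dominates the loss, vanishes at $\theta^\star$, and is $O(\sqrt n)$-Lipschitz. Rescale $\theta$. □

The next lemma turns an approximate splitting into a certificate.

**Lemma 8.** *There is a $c>0$ with the following property. Suppose $(q_y)_{y\in Y}$ have degree at most $n$, $n\ge1$, sum to zero, and satisfy $\max_y\|q_y\|=1$. If $q_y\ge-(c\gamma)^{2n}$ on $K_y\cap\{\|t\|_2\le2\}$ for each $y$, then $Y$ has a $(3n,(C/\gamma)^{2n})$-certificate.*

*Proof.* Let $q=q_{y_0}$ have norm 1. Define

$$q'_{y_0}=(q-1)^2q+\tfrac4{|Y|}q^2,\qquad q'_y=(q+1)^2q_y+\tfrac4{|Y|}q^2\quad(y\ne y_0).$$

These polynomials sum to zero. Let $q''_y(t)$ be the average of $q'_y$ over the cube of radius $\gamma/(4\sqrt d)$ around $t$. It is a polynomial of degree at most $3n$ and norm at most $C^n$.

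If $\|t\|_2\le1$ and $\mathrm{gap}_y(t)\ge\gamma$, the cube lies in $K_y\cap\{\|t\|_2\le2\}$. By Lemma 6 and Jensen's inequality, $q''_y(t)\ge(c_1\gamma)^{2n}-C^n(c\gamma)^{2n}$, where $c_1$ and $C$ do not depend on $c$. For small $c$, this is at least $(c_1\gamma)^{2n}/2$. Rescale. □

**Lemma 9.** *Every conflict has an $(O(J),\exp(O(J^2)))$-certificate, where $J=\lceil\log_2(2/\gamma)\rceil$.*

*Proof.* Fix an integer $s$ with $|Y|k^29^{-s}\le1/2$. Following [6], let $\psi(\xi)=\prod_{j=0}^J(\xi+2^{-j})^{2s}$. For $\xi\in[\gamma/2,2]$, some $j$ has $2^{-j}\le\xi\le2^{1-j}$, and therefore $\psi(-\xi)\le9^{-s}\psi(\xi)$.

Given $t$, draw a random tournament on $[k]$. Independently for each pair, orient $\sigma\to\sigma'$ with probability $\psi(\xi)/(\psi(\xi)+\psi(-\xi))$, where $\xi=\langle\mathrm{rep}(\sigma)-\mathrm{rep}(\sigma'),t\rangle$. The *winner* is the first vertex of maximum out-degree. It reaches every other vertex in at most two steps.

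The probability that $\sigma$ wins is $h_\sigma(t)/Z(t)$, where $Z$ is the product of the denominators. The polynomials $h_\sigma$ and $Z$ have degree $O(J)$ and norm $e^{O(J)}$. Also, $Z\ge e^{-O(J^2)}$ everywhere.

Suppose $\|t\|_2\le1$ and $\mathrm{gap}_y(t)\ge\gamma$. Except with probability $k^29^{-s}$, no edge has $\xi\le-\gamma/2$. The winner's score is then less than $\gamma$ below the maximum, so the winner lies in $\Sigma_y$.

For each $\sigma$, choose $y(\sigma)\in Y$ with $\sigma\notin\Sigma_{y(\sigma)}$. The polynomials $q_y=Z-|Y|\sum_{\sigma:y(\sigma)=y}h_\sigma$ sum to zero, and $q_y(t)\ge Z(t)/2$ at the scores just considered. Rescale. □

We now turn to the lower bound.

**Lemma 10.** *Suppose some conflict $Y$ is $\kappa$-rigid, with $\kappa\ge1$. Then $\mathrm{Dim}$ and $\mathrm{Rad}$ are at least $\exp(c(\log\Lambda)^{1+1/\kappa})$ for large $\Lambda=\min(p,1/\gamma)$.*

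*Proof.* Put $N=\lfloor\sqrt\Lambda\rfloor$, $s=\lfloor N^{1/4}/(2d)\rfloor$ and $I=[d]\times[s]$. Let $n$ be the largest even integer for which the rigidity parameter satisfies $\delta\ge N^{-1/16}$. Then $n=\Theta((\log N)^{1/\kappa})$. Put $\eta=N^{-n/8}$.

*The instances.* We use $dsN\le p$ coordinates, in blocks of size $N$ indexed by $\iota\in I$. An input $x$ has block $\iota$ equal to $\epsilon_\iota e_{j_\iota}/\sqrt{ds}$, where $\epsilon_\iota=\pm1$ and $j_\iota\in[N]$. A matrix $W$ is specified by strings $w_\iota\in\{\pm1\}^N$. Its row $i$ contains $w_\iota/\sqrt{dsN}$ in the blocks $\iota=(i,\cdot)$ and is zero elsewhere. Thus $\|x\|_2=\|W\|_F=1$.

Let $z_\iota=\epsilon_\iota w_\iota(j_\iota)$, and let $\bar z_i$ be the mean of $z_{(i,1)},\dots,z_{(i,s)}$. Then $Wx=\bar z/(d\sqrt N)$. Call $(W,x,y)$ *valid* if $\mathrm{gap}_y(Wx)\ge\gamma$.

Write $\mathbb E$ for expectation over independent uniform $W$ and $x$. For $v\in[-1,1]^d$, put $v_{(i,j)}=v_i$, and let $\mathbb E_v$ use the density $\prod_\iota(1+v_\iota z_\iota)$. Under this law the $z_\iota$ are independent with means $v_\iota$. Suppose $\mathrm{gap}_y(v)\ge\delta$. Then $\|\bar z-v\|_2\le\delta/4$ implies validity, because $\delta/(2d\sqrt N)\ge\gamma$. By Hoeffding's inequality,

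$$\Pr\nolimits_v[(W,x,y)\text{ is not valid}]\le2d\,e^{-s\delta^2/(32d)}\le N^{-n/4}.\tag{1}$$

*Claim.* Let $u(W)$ and $b_y(x)$, $y\in Y$, lie in the unit ball of a Hilbert space. Suppose that $\sum_yb_y(x)=0$, and that $M_y=\langle u(W),b_y(x)\rangle$ is non-negative on valid triples. Then $|\mathbb E_vM_y|\le\eta$ for all $y\in Y$ and $v\in[-1,1]^d$.

To prove this, take $J\subseteq I$ and write $z^J=\prod_{\iota\in J}z_\iota$. For fixed $x$, the vector $\mathbb E_W[u(W)z^J]$ is a Fourier coefficient of $u$, up to sign. As $x$ varies, it ranges uniformly over $N^{|J|}$ distinct coefficients. Parseval's identity and Cauchy–Schwarz give $|\mathbb E[M_yz^J]|\le N^{-|J|/2}$.

Now $\mathbb E_vM_y=\sum_Jv^J\,\mathbb E[M_yz^J]$. Let $Q_y(v)$ be the part with $|J|\le n$. The remainder is at most $\sum_{j>n}(ds/\sqrt N)^j\le N^{-n/4}$ in absolute value. The $Q_y$ sum to zero, and (1) shows that $Q_y(v)\ge-2N^{-n/4}$ when $\mathrm{gap}_y(v)\ge\delta$. Rigidity gives $\|Q_y\|\le2N^{-3n/16}$. Hence $|\mathbb E_vM_y|\le3N^{-3n/16}\le\eta$, as claimed.

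*Linearizing a convexification.* For each $W$, the valid examples with labels in $Y$ form a finite separable dataset. Choose $\theta(W)$ with surrogate value at most $c_{\mathbf L}/(2|Y|)$ on all of them. Let $\Theta_y(x)$ be the convex hull of the $\theta(W)$ for which $(W,x,y)$ is valid.

This polytope is non-empty. Indeed, fix $v^y\in K_y\cap[-1,1]^d$. For large $N$, (1) applies to $v^y$, so some value of $z$ is valid for $y$. Every $z$ is attained for every $x$.

By convexity, $\phi(\cdot\,;x,y)\le c_{\mathbf L}/(2|Y|)$ on $\Theta_y(x)$. Since $Y$ is a conflict, $\sum_{y\in Y}\phi(\theta;x,y)\ge c_{\mathbf L}$ for every $\theta$. Therefore $\prod_y\Theta_y(x)$ has distance $\Delta>0$ from the diagonal. If $\phi$ is 1-Lipschitz, then $\Delta\ge c_{\mathbf L}/(2|Y|)$.

Let $(\beta_y)$ be the unit vector along a shortest segment from the diagonal to this product. Then $\sum_y\beta_y=0$, and the numbers $\mu_y=\min_{\theta\in\Theta_y(x)}\langle\beta_y,\theta\rangle$ sum to at least $\Delta$. Put $o_y=-\mu_y+\sum_{y'}\mu_{y'}/|Y|$. The vectors $(\beta_y,o_y)$ depend only on $x$ and $y$, and they sum to zero over $y$. Moreover,

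$$\langle(\theta(W),1),(\beta_y,o_y)\rangle\ge\Delta/|Y|\quad\text{on valid triples.}\tag{2}$$

*The radius.* Suppose $\phi$ is 1-Lipschitz and $\|\theta(W)\|\le\rho$. Then $|o_y|\le2\rho$. Apply the claim to $u=(\theta/\rho,1)/\sqrt2$ and $b_y=(\rho\beta_y,o_y)/(3\rho)$. By (1) and (2), $\eta\ge\mathbb E_{v^y}M_y\ge c/\rho-N^{-n/4}$. Thus $\rho=\Omega(1/\eta)$.

*The dimension.* Let the vectors in (2) lie in $\mathbb R^D$. We may assume that $D$ is less than the number $2^{dsN}$ of matrices. Perturb the vectors $(\theta(W),1)$ into general position, keeping the inner products in (2) positive.

Forster's theorem [13] states that at least $D$ vectors in general position in $\mathbb R^D$ can be transformed, by an invertible linear map followed by normalization, into unit vectors with second moment matrix $I_D/D$. Call the transformed vectors $u(W)$. Apply the inverse transpose map to $(\beta_y,o_y)$, and rescale for each $x$ to obtain vectors with $\max_y\|b_y(x)\|=1$. The hypotheses of the claim hold, and $\sum_y\mathbb EM_y^2\ge1/D$.

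The hypotheses still hold if we multiply $u(W)$ by a function $\alpha(W)\in[0,1]$ and all $b_y(x)$ by a function $\alpha'(x)\in[0,1]$. Taking $v=0$ gives $|\mathbb E[\alpha\alpha'M_y]|\le\eta$. Splitting each coordinate into its positive and negative parts, we obtain

$$\mathbb EM_y^2=\sum_{i=1}^D\mathbb E[u_i(W)\,b_{y,i}(x)\,M_y]\le4D\eta.$$

Hence $D^2\ge1/(4|Y|\eta)$. Both bounds follow because $\log(1/\eta)=\Theta((\log\Lambda)^{1+1/\kappa})$. □

*Proof of Theorem 1.* For (a), normalize a splitting of each conflict and apply Lemmas 8 and 7. Part (b) follows from Theorem 3 and Lemma 10. Part (c) follows from Lemmas 9 and 7. □

## B Proofs for Results in Section 4

### B.1 The Rules Find Every Obstruction

Let $F\supseteq\mathbb R$ be a field of finite transcendence degree over $\mathbb R$. A *cone* is a subset of $F$ that contains 0 and is closed under addition and under multiplication by squares. It is *pointed* if $M\cap-M=\{0\}$.

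We use two standard facts. First, the field orderings of $F$ form a compact space, in which the sign of each element is locally constant [11]. Second, consider a non-trivial valuation on $F$ that is trivial on $\mathbb R$. Its value group has finitely many convex subgroups, and its residue field has smaller transcendence degree than $F$.

The following lemma belongs to Prestel's theory of semiorderings. We include a proof.

**Lemma 11.** *Let $F\ne\mathbb R$, and let $M\ne\{0\}$ be a pointed cone. There is a pointed cone $S\supseteq M$ with $S\cup-S=F$ that is closed in the topology of some non-trivial valuation $w:F^\times\to\mathbb R$ that is trivial on $\mathbb R$.*

*Proof.* After dividing by a non-zero element of $M$, assume $1\in M$. Let $S$ be a maximal pointed cone containing $M$. If $a\notin S$, the cone generated by $S$ and $a$ is not pointed. Hence $s+a\varsigma=0$ for some $s\in S$ and some non-zero sum of squares $\varsigma$. Then $-a=s\varsigma/\varsigma^2\in S$. Thus $S$ totally orders the additive group of $F$.

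In this order, $a>0$ implies $1/a=a/a^2>0$. We have the identities

$$a(1-a)=\Big(\frac1a+\frac1{1-a}\Big)^{-1},\qquad1-\frac1a=\Big(1+\frac1{a-1}\Big)^{-1}.$$

They show that $0<a<1$ implies $a^2<a$ and $1/a>1$, and that $a>1$ implies $1/a<1$.

Let $O$ be the set of elements bounded in absolute value by a real number. It is a real vector space closed under squaring, and hence a ring. If $a\notin O$ then $1/a\in O$, so $O$ is a valuation ring. Its non-units are exactly the infinitesimal elements. Also $O\ne F$. Indeed, a bounded $a\notin\mathbb R$ differs from $\sup\{\xi\in\mathbb R:\xi\le a\}$ by a non-zero infinitesimal.

Divide the value group of $O$ by its largest proper convex subgroup. This gives a non-trivial real-valued valuation $w$ whose maximal ideal $\mathfrak m$ consists of infinitesimals. Given $a>0$, choose $b\in\{1,a\}$ with $b^2\le a$. Every element of $a+b^2\mathfrak m$ is positive. So the set of positive elements is open, as is the set of negative elements. Hence $S$ is closed. □

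Fix a system and a point $\zeta\in F^r$ at which no form of $\mathcal F$ vanishes. Each field ordering $\pi$ assigns signs to the elements $f(\zeta)$. These are the signs of a real chamber $c(\pi)$. Otherwise, by Gordan's theorem, a non-trivial non-negative combination of positive elements would vanish.

Say that $g\in F$ *obeys $y$ at $\pi$* if $g\ge_\pi0$ when $c(\pi)\subseteq A_y$, and $g\le_\pi0$ when $c(\pi)\subseteq B_y$. Let $M_y$ be the cone of elements that obey $y$ at every ordering.

**Lemma 12.** *If $\sum_yM_y$ is pointed, then the system is blocked.*

*Proof.* We use induction on $r+\operatorname{trdeg}F$.

*Step 1.* Assume that the list is non-empty, and that every $y$ has $M_y\ne\{0\}$ and $A_y\cap B_y=\emptyset$. If $F=\mathbb R$, all the $M_y$ equal the same half-line, and (R1) applies. Otherwise, take $S$ and $w$ from Lemma 11, and let $\mathfrak m$ be the maximal ideal of $w$.

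Call an ordering *compatible* if $|e|<_\pi1$ for all $e\in\mathfrak m$. In such an ordering, adding a term of larger valuation does not change the sign of an element. In particular, it induces an ordering of the residue field. We claim:

$$\text{if $g$ obeys $y$ at all compatible orderings, then }g\in S.\tag{3}$$

The orderings at which $g$ disobeys $y$ form a compact set. At each of them, some element of $\mathfrak m$ has square at least 1. By compactness, some sum of squares $e\in\mathfrak m$ is at least 1 at all of them. Take $0\ne g_0\in M_y$, and for $j\geq1$ put

$$g_j=g+e^j\big(1+(g/g_0)^2\big)g_0.$$

The second term obeys $y$ everywhere. It exceeds $g$ in absolute value wherever $g$ disobeys $y$. Thus $g_j\in M_y\subseteq S$. Since $w(g_j-g)\to\infty$ and $S$ is closed, (3) follows.

*Case 1: all $f(\zeta)$ have the same valuation.* The sets of the system are symmetric, so we may rescale $\zeta$ to make every $f(\zeta)$ a unit. Since $\mathcal F$ spans, $\zeta$ has a residue $\bar\zeta$. It defines cones $\bar M_y$ in the residue field.

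Suppose their sum is not pointed. Then a non-empty family of non-zero elements, each in some $\bar M_y$, sums to zero. Lift them to units that sum to zero, by taking the last lift to be minus the sum of the others. By (3), all the lifts lie in $S$, which contradicts pointedness. So $\sum_y\bar M_y$ is pointed, and induction applies.

*Case 2: the valuations differ.* Let $V$ be the span of the forms whose valuation at $\zeta$ exceeds the minimum. Every element of $V$ has this property, so $V$ is a non-zero proper subspace. Choose a basis $a$ of $V$ from $\mathcal F$, and extend it to a basis $(a,b)$ from $\mathcal F$. This defines a pinch.

Put $u=a_1(\zeta)/b_1(\zeta)$ and $\zeta'=(a(\zeta)/u,\,b(\zeta))$, which satisfies the equation of $H$. For $f\in V$, we have $f(\zeta)=uf'(\zeta')$. For $f\notin V$, the element $f(\zeta)$ differs from $f''(\zeta')$ by a term of larger valuation. Hence no leading part vanishes at $\zeta'$. At a compatible ordering, $c(\pi)$ is the chamber $c_+$ or $c_-$ associated with $\zeta'$, according to the sign of $u$.

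Let $M_y^0$ and $M_y^1$ be the cones of the even and odd systems at $\zeta'$. By the definition of these systems, the elements of $M_y^0$ and of $uM_y^1$ obey $y$ at all compatible orderings. By (3), both $\sum_yM_y^0$ and $u\sum_yM_y^1$ lie in $S$, so both are pointed. If $r\ge3$, induction and (R3) finish the case.

If $r=2$, then $H$ is a line, and $c_+,c_-$ are fixed chambers up to sign. Choose $\epsilon,\epsilon'\in\{\pm1\}$ with $\epsilon\in S$ and $\epsilon\epsilon'u\in S$. Suppose some $y$ does not demand the sign $\epsilon$ on $c_{\epsilon'}$. The elements $-\epsilon$ and $-\epsilon\epsilon'u$ both have sign $-\epsilon$ when $u$ has sign $\epsilon'$, and they have opposite signs otherwise. Since $A_y\cap B_y=\emptyset$, one of them obeys $y$ at all compatible orderings. It then lies in $S$, which contradicts pointedness. So (R1) applies to $c_{\epsilon'}$.

*Step 2.* Now consider a general system. If $A_y\cap B_y\ne\emptyset$, the system $(A_y,\emptyset),(B_y,\emptyset)$ is blocked by (R1).

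Suppose instead that $M_y=\{0\}$, and let $M_A,M_B$ be the cones of that two-pair system. Both contain 1. Since $\pm1\notin M_y$, each of $A_y,B_y$ contains some $c(\pi)$, so both cones are pointed. Also $M_A\cap-M_B=M_y=\{0\}$. Thus $M_A+M_B$ is pointed, and Step 1 shows that the two-pair system is blocked.

Delete all indices of these two kinds. The remaining list is empty or is covered by Step 1. Restore the deleted indices one at a time using (R2). □

### B.2 Blocked Systems Are Rigid

We need a scale at which one monomial dominates the others.

**Lemma 13.** *Let $\nu_\alpha\ge0$, for $\alpha\in\{0,\dots,n\}^j$, be not all zero. For $\lambda\ge2$ and $u_0>0$, there are $u\in[u_0\lambda^{-3jn},u_0]^j$ and $\beta$ such that $\nu_\alpha u^\alpha\le\lambda^{-\|\alpha-\beta\|_\infty}\nu_\beta u^\beta$ for all $\alpha$.*

*Proof.* Write $u_i=\lambda^{\xi_i}$ and $\Psi(\xi)=\max_\alpha(\log_\lambda\nu_\alpha+\langle\alpha,\xi\rangle)$. On each axis-parallel line, $\Psi$ is convex with slopes in $\{0,\dots,n\}$, so it has at most $n$ breakpoints. In a cube of side $3jn$, at most a fraction $2/(3j)$ of the points lie within distance 1 of a breakpoint along a given axis. Hence, for some $\xi$ in the cube, $\Psi$ is affine on every segment $[\xi-e_i,\xi+e_i]$. A maximizer $\beta$ at $\xi$ remains a maximizer at all the endpoints. Comparing $\alpha$ with $\beta$ there proves the inequality. □

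For a set $A$ in a system, write $A(\delta)=\{z\in A:\delta\le|f(z)|\le1\ \forall f\in\mathcal F\}$. Call the *system* $\kappa$-rigid if there is a $C$ such that the following holds for all even $n\ge2$ and $\varepsilon\ge0$, with $\delta=\exp(-Cn^\kappa)$. If homogeneous polynomials $q_y$ of degree $n$ satisfy

$$\Big\|\sum_yq_y\Big\|\le\varepsilon,\qquad q_y\ge-\varepsilon\text{ on }A_y(\delta),\qquad q_y\le\varepsilon\text{ on }B_y(\delta),\tag{4}$$

then $\|q_y\|\le\delta^{-n}\varepsilon$ for all $y$. This property persists when $C$ or $\kappa$ increases. It does not depend on the coordinates, since a fixed linear substitution changes norms by a factor $e^{O(n)}$.

**Lemma 14.** *A blocked system on $\mathbb R^r$ is $(2r-4)$-rigid.*

*Proof.* We use induction on the derivation.

For (R1), fix a small cube inside the common chamber on which all $|f|\le1$. On this cube the $q_y$ are all at least $-\varepsilon$, or all at most $\varepsilon$. Their sum has absolute value at most $\varepsilon$, so each is $O(\varepsilon)$. Lemma 6 gives 0-rigidity.

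For (R2), apply rigidity of the two-pair system to $(q_y,-q_y)$. This gives $\|q_y\|\le\delta^{-n}\varepsilon$. The other polynomials then satisfy (4) for the reduced system with error $2\delta^{-n}\varepsilon$. Its rigidity gives the conclusion, with a larger $C$.

For (R3), suppose both pinched systems are $\kappa$-rigid with parameter $\delta$. Assume (4) with $\delta'=\exp(-C'n^{\kappa+2})$, where $C'$ is large, and assume that not all $q_y$ vanish. Expand

$$q_y(ua,b)=\sum_{i=0}^nu^iq_{y,i}(a,b),\qquad\nu_i=\max_y\|q_{y,i}\|.$$

Each $q_{y,i}$ is separately homogeneous in $a$ and in $b$. Restricting it to $H$ therefore merges no monomials and preserves its norm.

Apply Lemma 13 with $\lambda=8\delta^{-n}$ and $u_0=c\delta$, where $c$ is small. We obtain an index $i$ and a number $u$ such that

$$e^{-O(n^{\kappa+2})}\le u\le c\delta,\qquad\sum_{j\ne i}\nu_ju^j\le\frac4\lambda\,\nu_iu^i.$$

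Let $(a,b)\in H$ have all leading parts between $\delta$ and 1 in absolute value. The points $\frac12(\pm ua,b)$ lie in $c_\pm$. At these points, every $|f|$ lies between $u\delta/2\ge\delta'$ and 1. Apply (4) there, and use the definition of the pinch with the parity of $i$. We get

$$q_{y,i}\ge-\varepsilon'\text{ on }A_y^{\,i\bmod2}(\delta),\qquad q_{y,i}\le\varepsilon'\text{ on }B_y^{\,i\bmod2}(\delta),\qquad\varepsilon'=2^nu^{-i}\varepsilon+\frac{4\nu_i}\lambda.$$

Also $\|\sum_yq_{y,i}\|\le\varepsilon\le\varepsilon'$. Rigidity of the pinched system gives $\nu_i\le\delta^{-n}2^nu^{-i}\varepsilon+\nu_i/2$. Hence $\nu_ju^j\le\nu_iu^i\le2^{n+1}\delta^{-n}\varepsilon$ for all $j$, and

$$\|q_y\|\le(n+1)2^{n+1}(u\delta)^{-n}\varepsilon\le(\delta')^{-n}\varepsilon.$$

Thus each added dimension raises $\kappa$ by at most 2. □

*Proof of Theorem 3.* (i)⇒(ii). Take $F=\mathbb R(t_1,\dots,t_d)$ and $\zeta=(1,t)$. For each real point $t^\star$, there is an ordering of $F$ in which every rational function that is defined and non-zero at $t^\star$ has the sign of its value. To construct it, make the $t_i-t_i^\star$ successively smaller infinitesimals.

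It follows that each element of $M_y$ is non-negative on a dense subset of $K_y$. In particular, $M_y$ is pointed. If $\sum_yM_y$ were not pointed, there would be elements $q_y\in M_y$, not all zero, with sum zero. Multiplying by the square of a common denominator would give a splitting. So the sum is pointed, and Lemma 12 applies.

(ii)⇒(iii). By Lemma 14, the system is $(2d-2)$-rigid, say with parameter $\delta$. Suppose the $Q_y$ satisfy the hypothesis of conflict rigidity with parameter $\delta^2$. Put $q_y(z_0,t)=z_0^nQ_y(\delta t/z_0)$. For $(z_0,t)\in A_y(\delta)$, the point $\delta t/z_0$ lies in $[-1,1]^d$ and has gap at least $\delta^2$. Hence (4) holds, and $\|Q_y\|\le\delta^{-n}\|q_y\|\le\delta^{-2n}\varepsilon$.

(iii)⇒(i). Take $\varepsilon=0$.

Finally, only finitely many systems are reachable from a given one by pinching, deleting an index, or forming a two-pair system. For rational data their chambers can be listed by linear programming. Applying the rules until nothing changes decides (ii). □

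*Proof of Lemma 4.* Rescale $v,a,b$ so that $v\in[-\frac12,\frac12]^d$. For an accepted pair of signs, $\mathrm{gap}_y(v+ua+uu'b)$ is positive and equals one of finitely many functions $c_0+c_1u+c_2uu'$. It is therefore at least $c|uu'|$ whenever $|u|,|u'|\le u_0$, for a small constant $u_0$.

Fix $\lambda\geq2$ with $\sum_{j\ge1}8j\lambda^{-j}\le1/(2|Y|)$, and put $\delta_0=cu_0^2\lambda^{-12n}/2$. Let the $Q_y$ satisfy the hypothesis of rigidity with a parameter $\delta\le\delta_0$. For $\|h\|_2\le\delta_0/2$, expand

$$Q_y(v+h+ua+uu'b)=\sum_\alpha g_{y,\alpha}\,u^{\alpha_1}u'^{\,\alpha_2},\qquad\nu_\alpha=\max_y|g_{y,\alpha}|.$$

We claim that $|Q_y(v+h)|\le2|Y|\varepsilon$. We may assume that some $\nu_\alpha>0$. Take $\mathbf u=(u,u')$ and $\beta$ from Lemma 13. If $y$ accepts $(\epsilon,\epsilon')$, the point given by $(\epsilon u,\epsilon'u')$ has gap at least $\delta_0$. Hence

$$\epsilon^{\beta_1}\epsilon'^{\,\beta_2}g_{y,\beta}\ge-\eta,\qquad\eta=\frac{\varepsilon}{\mathbf u^\beta}+\frac{\nu_\beta}{2|Y|}.$$

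If $\beta_1$ and $\beta_2$ are both even, then every $g_{y,\beta}\ge-\eta$. Otherwise, $\epsilon^{\beta_1}\epsilon'^{\,\beta_2}$ takes both signs on any three pairs, so $|g_{y,\beta}|\le\eta$ for all but at most one label. In either case, $\sum_yg_{y,\beta}=0$ gives $\nu_\beta\le|Y|\eta$. Therefore $|Q_y(v+h)|\le\nu_{(0,0)}\le\nu_\beta\mathbf u^\beta\le2|Y|\varepsilon$.

Lemma 6 now gives $\|Q_y\|\le e^{O(n^2)}\varepsilon$, which is 1-rigidity. Taking $\varepsilon=0$ shows that the problem is wild. The bounds follow from Lemma 10 and Theorem 1(c). □

## C Proof of Theorem 2

The two-halfspace problem of Section 3 has a corner, with $v=0$, $a=e_1$ and $b=e_2$. This proves the second assertion. For the first, we build a problem in which every dimension costs the full increment of Lemma 14.

**Lemma 15.** *For each $j\ge1$, there are non-empty finite unions of bounded open boxes $A_j,B_j\subseteq\mathbb R^j$, disjoint when $j\ge2$, and a constant $R_j$, with the following properties.*

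*(a) No non-zero polynomial is non-negative on $A_j$ and non-positive on $B_j$.*

*(b) For $n\ge2$, put $\varepsilon_j=9^{-n^{2j-1}}$. Some polynomial $P_j$ of degree $O(n)$ and norm $e^{O(n)}$ satisfies $P_j\ge-\varepsilon_j$ on $A_j$, $P_j\le\varepsilon_j$ on $B_j$, and $P_j(z)\ge1$ whenever $\min_i|z_i|\ge R_j$.*

*Proof.* Take $A_1=B_1=(0,1)$, $P_1=(z/3)^{2n}$ and $R_1=3$. Given level $j$, choose a vector $\omega$ such that the two translates $(A_j\cup B_j)\pm\omega$ lie in $\{\min_i|z_i|\ge R_j\}$ and miss $A_j\cup B_j$. With a new coordinate $u$, define

$$\begin{aligned}A_{j+1}&=\big(A_j\times(0,1)\big)\cup\big((A_j+\omega)\times(0,1)\big)\cup\big((B_j+\omega)\times(-1,0)\big),\\B_{j+1}&=B_j\times(-1,0).\end{aligned}$$

Suppose a polynomial violates (a) at level $j+1$, and let $u^ig(z)$ be its lowest order term in $u$. If $i$ is even, $g(z)$ violates (a) at level $j$. If $i$ is odd, $g(z+\omega)$ does.

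For (b), put $T=2n+1$, $\lambda=4\varepsilon_j$, $g_0(z)=P_j(z)$ and $g_1(z)=P_j(z-\omega)$. Fix $R\ge1$ with $\|z\|_2^2\le R^2/2$ on $A_j\cup B_j$. For a large integer constant $C$, define

$$P_{j+1}(z,u)=\sum_{i=0}^T\lambda^{(T-i)^2}u^i\,g_{i\bmod2}(z)+u^{T+1}\big(\|z\|_2^2/R^2\big)^{Cn}.$$

The degree and norm are as required. When $|u|\ge1$ and $\|z\|_2\ge2R$, the last term exceeds the absolute value of the sum by at least 1, provided $C$ is large. So we can take $R_{j+1}=2R$.

To check the signs, let $a_i=\lambda^{(T-i)^2}|u|^i$ with $|u|<1$. Since $a_{i-1}a_{i+1}=\lambda^2a_i^2$, we have

$$\varepsilon_ja_i\le\frac{a_{i-1}+a_{i+1}}8\quad(0<i<T),\qquad\text{and also}\qquad\varepsilon_ja_T\le\frac{a_{T-1}}4.$$

On the two translated pieces, $g_0\ge1$ and $\operatorname{sign}(u)g_1\ge-\varepsilon_j$. Hence

$$P_{j+1}\ge\sum_{i\text{ even}}a_i-\varepsilon_j\sum_{i\text{ odd}}a_i\ge0.$$

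On the other two pieces, the required sign is $\operatorname{sign}(u)$. There $g_1\ge1$ and $\operatorname{sign}(u)g_0\ge-\varepsilon_j$, so

$$\operatorname{sign}(u)P_{j+1}\ge\sum_{i\text{ odd}}a_i-\varepsilon_j\sum_{i\text{ even}}a_i-\frac{a_T}2\ge-\varepsilon_ja_0.$$

Finally, $4\varepsilon_j\le\sqrt{\varepsilon_j}$ gives $\varepsilon_ja_0\le\varepsilon_j^{\,n^2}=\varepsilon_{j+1}$. □

*Proof of Theorem 2.* Map $A_d$ and $B_d$ by $(z,u)\mapsto t=(uz,u)$, and take all positive multiples of the images. This gives two disjoint finite unions of open polyhedral cones in $\mathbb R^d$.

Let the predictions be the chambers of the arrangement formed by all their facet hyperplanes. Represent a chamber $\sigma$ by $c\sum_f\operatorname{sign}_\sigma(f)f$, where $f$ ranges over the normals and $c$ is small. These vectors are the vertices of a zonotope, and maximum similarity decoding returns the chamber containing $t$. Use two labels, with $\Sigma_1$ and $\Sigma_2$ the chambers in the two unions, and let every other loss equal 1. Then $K_1$ and $K_2$ have the same closures as the two unions. A splitting composed with $(z,u)\mapsto(uz,u)$ would contradict Lemma 15(a), so the problem is wild.

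Choose an even $e=O(n)$ with $e\ge\deg P_d$, and put

$$Q(t)=t_d^{\,e}\,P_d(t_1/t_d,\dots,t_{d-1}/t_d,\,t_d).$$

This is a polynomial of degree $O(n)$ with $\|Q\|=\|P_d\|$. This norm is at least $e^{-O(n)}$, because $P_d\ge1$ at a fixed point. Let $q_1$ be $Q(t/2)$ scaled to norm 1, and let $q_2=-q_1$. On $K_y\cap\{\|t\|_2\le2\}$ we have $q_y\ge-e^{O(n)}9^{-n^{2d-1}}$.

Lemma 8 therefore applies once $n^{2d-2}\ge C\log(1/\gamma)$. It gives an $(O(n),(1/\gamma)^{O(n)})$-certificate. With $\gamma=1/p$, Lemma 7 bounds both $\mathrm{Dim}$ and $\mathrm{Rad}$ by $\exp(O((\log p)^{1+1/(2d-2)}))$. Theorem 1(b) gives the matching lower bound. □

## D Proofs for Results in Section 5

*Proof of Corollary 5.* For NDCG, $K_y=\{t:t_i>t_j\text{ whenever }y(i)>y(j)\}$. This cone is convex, so Section 3 applies.

For the other losses, let $T$ be a set of items disjoint from $\{1,2,3\}$. Let $v$ equal 1 on $T$, 0 on $\{1,2,3\}$ and $-1$ elsewhere. Take $a=e_3$ and $b=e_1$, so that the first three scores are $(uu',0,u)$. Among these three items, item 3 is first for two pairs of signs, and items 1 and 2 are each first for one pair. The same counts hold for being last.

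For (a), take $|T|=K-1$, with $K=1$ for reciprocal rank. For $i\le3$, let label $y_i$ mark $(T\cup\{1,2,3\})\setminus\{i\}$ as relevant. Its loss is zero exactly when the top $K$ items are all relevant. Any two of these labels share $K$ relevant items, but all three share only $K-1$, so they form a conflict. Label $y_i$ accepts a pair unless $i$ is first among the three items. The labels thus accept three, three and two pairs.

For (b), take $|T|=K-2$. The $K+1$ classes in $T\cup\{1,2,3\}$ form a conflict. The classes in $T$ accept all four pairs, and class $i\le3$ accepts a pair unless it is last among the three items.

Both conflicts have a corner, so Lemma 4 applies. □
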